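# Discrete Newton's Algorithm for Non-Modular Directions and Generalized Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete Newton's algorithm for computing $\max\{\delta : f-\delta a\ge 0\}$, where $f$ is nonnegative. For a submodular $f$ and a modular $a$ on $n$ elements, Goemans, Gupta and Jaillet bounded the number of iterations by $n^2+O(n\log^2 n)$. We prove a bound of $\frac12n^2+O(n\log n)$ for any set function $a$, provided that $f-\delta a$ is submodular at both ends of the search interval. In this generality the constant $\frac12$ is optimal. We then pass to functions of $n$ variables over any fixed finite domain. An $O(n^2)$ bound holds when submodularity is replaced by an averaging inequality over commutative idempotent operations. This covers bisubmodular functions, $k$-submodular functions and submodular functions on powers of any finite lattice. Conversely, if a class of functions is closed under nonnegative combinations, constants, substitution and partial minimization, and satisfies no such inequality, then the algorithm takes exponentially many iterations on it in the worst case.

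**Keywords:** Discrete Newton's algorithm, submodular functions, line search, ring families, majority operations, fractional polymorphisms

## 1 Introduction

Let $X$ be a finite set, let $f:X\to\mathbb R_+$, and let $a:X\to\mathbb R$ take at least one positive value. We wish to compute

$$\delta^*=\max\Big\{\delta:\min_{x\in X} f(x)-\delta a(x)\ge0\Big\}=\min_{x:\,a(x)>0}\frac{f(x)}{a(x)}.\tag{1}$$

The basic example has $X=2^V$ with $|V|=n$, a submodular $f$ and a modular $a$. Then (1) is the line search problem in the submodular polyhedron of $f$. The discrete Newton's algorithm reduces (1) to a sequence of minimizations.

> **Algorithm 1:** Discrete Newton's algorithm
>
> **input:** $f$, $a$ and a number $\delta_1\ge\delta^*$
>
> **for** $j=1,2,\dots$
>
> 1. Find any minimizer $x^j$ of $f-\delta_ja$.
> 2. If the minimum value is $0$, return $\delta_j$.
> 3. Set $\delta_{j+1}=f(x^j)/a(x^j)$.

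For line search in a nonnegative direction, the number of iterations is $O(n)$ [Topkis, 1978]. For directions of arbitrary sign, the first strongly polynomial method used parametric search [Nagano, 2007]. Goemans, Gupta and Jaillet [Goemans et al., 2017] then showed that Algorithm 1 stops after $n^2+O(n\log^2n)$ iterations. An accelerated variant has a simpler analysis, giving $2n^2+2n+4$ iterations [Dadush et al., 2020]. A fast weakly polynomial method appears in [Gupta and Zhu, 2026], and lower bounds were explored in [Artemova and Yu, 2022].

These results assume that $a$ is modular and that $f$ is a submodular set function. We ask how far the two assumptions can be weakened. Our first theorem removes modularity and also lowers the bound.

**Theorem 1.** *Let $X=2^V$ with $|V|=n$, and suppose that $f-\delta a$ is submodular for $\delta=\delta^*$ and $\delta=\delta_1$. Then Algorithm 1 takes at most $\frac12n^2+O(n\log n)$ iterations. There are instances with $f$ submodular, $a$ supermodular and $\delta_1=1$ on which it takes at least $\frac12n^2-O(n^{3/2})$ iterations.*

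Theorem 1 applies to the ratio of a nonnegative submodular function to a supermodular function. It also applies to parametric cut functions whose capacities have slopes of both signs, as long as the capacities stay nonnegative on $[\delta^*,\delta_1]$. For modular $a$ it halves the leading term of [Goemans et al., 2017]. Our lower bound uses a non-modular $a$, so we do not claim that $\frac12$ is optimal in the modular case.

Next let $X=D^n$, where $D$ is a set of $d$ labels. Operations on $D$ act on $D^n$ coordinatewise. An *averaging rule* is a probability distribution $\omega$ on binary operations $\circ$ that satisfy $\alpha\circ\beta=\beta\circ\alpha$ and $\alpha\circ\alpha=\alpha$. We call $\varphi:D^n\to\mathbb R$ *$\omega$-submodular* if

$$\sum_{\circ}\omega(\circ)\,\varphi(x\circ y)\le\frac{\varphi(x)+\varphi(y)}2\qquad\text{for all }x,y\in D^n.\tag{2}$$

In valued constraint satisfaction, $\omega$ is called a binary symmetric idempotent fractional polymorphism. There are two standard examples.

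- Equal weights on the meet and join of a lattice $D$ give submodularity on $D^n$.
- Let $D=\{0,\dots,k\}$. Let $\alpha\sqcap\beta$ be $\alpha$ if $\alpha=\beta$, and $0$ otherwise. Let $\alpha\sqcup\beta$ be $0$ if $\alpha,\beta$ are distinct and nonzero, and $\max(\alpha,\beta)$ otherwise. Equal weights on $\sqcap$ and $\sqcup$ give $k$-submodularity, and $k=2$ is bisubmodularity.

**Theorem 2.** *Fix an averaging rule $\omega$ on $D$. If $f-\delta a$ is $\omega$-submodular on $D^n$ for $\delta=\delta^*$ and $\delta=\delta_1$, then Algorithm 1 takes $O(n^2)$ iterations, with a constant depending only on $D$ and $\omega$. In the two examples above, for $n\ge2$, it takes at most $6d^2n^2$ iterations.*

In particular, line search in a bisubmodular polyhedron takes $O(n^2)$ minimizations in any direction. Throughout, we count calls to an exact minimization routine and make no claim about the cost of a call.

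Theorem 2 has a converse. A *class* is a family $\mathcal C$ of real functions on $D^n$, $n=0,1,2,\dots$, that contains the constant functions and is closed under

- nonnegative linear combinations,
- substitution of variables or fixed labels for the arguments, and
- minimization over some of the variables.

**Theorem 3.** *Let $\mathcal C$ be a class, and suppose that no averaging rule $\omega$ makes all its members $\omega$-submodular. Then for every $n$ there is an instance on $D^n$, with $f,-a\in\mathcal C$ and $\delta_1=1$, on which Algorithm 1 takes at least $2^{\lfloor n/d^2\rfloor}$ iterations.*

On every class, the worst case is therefore either at most quadratic or exponential. The dividing condition comes from [Thapper and Živný, 2016], where it separates the tractable finite-valued core languages from the NP-hard ones.

Other work treats different extensions of line search. Bisection gives approximate solutions of submodular ratio problems [Bai et al., 2016]. Modified Newton methods solve the quickest transshipment problem, in which the parameter enters nonlinearly; their bounds depend on the underlying network [Schlöter et al., 2022], [Kamiyama, 2026].

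From [Goemans et al., 2017] we take the idea of charging an iteration to the growth of the family generated by the later iterates. That paper also uses a bound on geometric sequences of subset sums, which requires a modular $a$. We replace it by an argument on heights of ring families for Theorem 1, and by a two-dimensional potential for Theorem 2. Section 2 contains the structural tools, Section 3 the upper bounds, and Section 4 the lower bounds.

## 2 Ring families and majority operations

For a function $\varphi$ we write $\tilde\varphi=\varphi-\min\varphi$, with the minimum taken over the whole domain. We also write $\|\varphi\|_Y=\max_{y\in Y}|\varphi(y)|$.

### 2.1 Ring families

A *ring family* is a family of subsets of $V$ closed under union and intersection. Let $\mathcal R(\mathcal T)$ denote the ring family generated by $\mathcal T$. We need three facts from [Goemans et al., 2017].

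**Lemma 1.** *Let $\varphi$ be submodular, let $\mathcal T\subseteq 2^V$ be nonempty, and let $L$ be a nonempty ring family.*

*(i) A strictly increasing chain of nonempty ring families has at most $\binom{n+1}2+1$ members.*

*(ii) On $\mathcal R(\mathcal T)$ we have $\tilde\varphi\le n^2\max_{\mathcal T}\tilde\varphi$.*

*(iii) On $\mathcal R(L\cup\{S\})$ we have $\tilde\varphi\le2\max_L\tilde\varphi+\tilde\varphi(S)$.*

Part (i) is their Theorem 2. Parts (ii) and (iii) are forms of their Lemmas 6 and 5, and we recall why they hold. Being nonnegative and submodular, $\tilde\varphi$ is subadditive under both union and intersection. A member $S\ne\emptyset,V$ of $\mathcal R(\mathcal T)$ equals $\bigcup_{i\in S}\bigcap_{j\notin S}U_{ij}$, where $U_{ij}\in\mathcal T$ contains $i$ and omits $j$. The sets $\emptyset$ and $V$, if present, need at most $n$ generators. Finally, each member of $\mathcal R(L\cup\{S\})$ has the form $P$, $S$, $P\cup S$, $Q\cap S$ or $P\cup(Q\cap S)$ with $P,Q\in L$.

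The *height* of a ring family is the largest $r$ for which it contains a chain $C_0\subsetneq\dots\subsetneq C_r$. It lies between $0$ and $n$. The usual greedy argument gives the following.

**Lemma 2.** *If $L\subseteq L'$ are nonempty ring families of equal height and $\varphi$ is submodular, then $\varphi\ge-(2n+1)\|\varphi\|_L$ on $L'$.*

*Proof.* A longest chain $C_0\subsetneq\dots\subsetneq C_r$ of $L$ is a maximal chain of $L'$. Let $S\in L'$. Then $C_0\subseteq S\subseteq C_r$, and each $C_{i-1}\cup(S\cap C_i)$ equals $C_{i-1}$ or $C_i$. In the first case $S\cap C_i=S\cap C_{i-1}$. In the second case submodularity gives

$$\varphi(S\cap C_i)-\varphi(S\cap C_{i-1})\ge\varphi(C_i)-\varphi(C_{i-1}).$$

Summing over $i$ yields $\varphi(S)\ge\varphi(C_0)-2r\|\varphi\|_L$. □

### 2.2 Majority operations

A ternary operation $m$ on $D$ is a *majority operation* if $m(\beta,\alpha,\alpha)=m(\alpha,\beta,\alpha)=m(\alpha,\alpha,\beta)=\alpha$ for all $\alpha,\beta$. Fix one, and let $n\ge2$. For $Y\subseteq D^n$ define

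$$Y^{(0)}=Y,\qquad Y^{(r+1)}=\{m(x,y,z):x,y,z\in Y^{(r)}\}.$$

These sets increase with $r$. Their union $\langle Y\rangle$ is the smallest $m$-closed set containing $Y$. The next lemma is the interpolation argument of [Baker and Pixley, 1975].

**Lemma 3.** *Let $x\in D^n$, and let $B_1,\dots,B_b$ be sets of coordinates, with $b\ge2$. Suppose that for any two of these sets, some point of $Y$ agrees with $x$ on both. Then some point of $Y^{(b-2)}$ agrees with $x$ on all of them.*

*Proof.* Use induction on $b$. For $b\ge3$ and $i=1,2,3$, take a point of $Y^{(b-3)}$ that agrees with $x$ on all the sets other than $B_i$. Apply $m$ to these three points. □

A *pattern* of $Y$ is a tuple $(i,i',y_i,y_{i'})$ with $i<i'$ and $y\in Y$. There are at most $d^2\binom n2$ patterns. The number of rounds needed to absorb a new generator is controlled by the number of new patterns.

**Lemma 4.** *Let $L$ be nonempty and $m$-closed, and let $Y=L\cup\{z\}$. Let $q$ be the number of patterns of $\langle Y\rangle$ that are not patterns of $L$. If $q=0$, then $\langle Y\rangle=L$. Otherwise $\langle Y\rangle=Y^{(3q)}$.*

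*Proof.* For $q=0$, apply Lemma 3 to $L$ and the singletons.

Let $q\ge1$. The patterns of $Y^{(r)}$ determine those of $Y^{(r+1)}$, so once a round adds no pattern, no later round does. Hence $Y^{(q)}$ has all the patterns of $\langle Y\rangle$.

Let $J$ be the set of coordinates occurring in the $q$ new patterns, so $2\le|J|\le2q$, and let $I$ be its complement. Take $x\in\langle Y\rangle$. For each $i\in J$, all patterns of $x$ within $I\cup\{i\}$ are patterns of $L$. If $I\ne\emptyset$, Lemma 3 therefore gives a point of $L$ that agrees with $x$ on $I\cup\{i\}$. Now apply Lemma 3 to $Y^{(q)}$, using the singletons of $J$ and, if it is nonempty, the set $I$. There are at most $2q+1$ sets, so $x\in Y^{(3q)}$. □

For $C\ge1$, call $\varphi$ *$(m,C)$-stable* if

$$\tilde\varphi(m(x,y,z))\le C\max\{\tilde\varphi(x),\tilde\varphi(y),\tilde\varphi(z)\}\qquad\text{for all }x,y,z.$$

Submodular functions on powers of a lattice are $(m,6)$-stable for

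$$m(x,y,z)=((x\wedge y)\vee(y\wedge z))\vee(z\wedge x),$$

because $\tilde\varphi$ is subadditive under $\wedge$ and $\vee$. The same formula with $\sqcap,\sqcup$ is also a majority operation, and it makes $k$-submodular functions $(m,6)$-stable. Closure under a majority operation in the $k$-submodular setting is known from [Iwata et al., 2016].

### 2.3 From averaging rules to majority operations

Call $\omega$ *rigid* if every label is the unique minimizer of some $\omega$-submodular function of one variable. Core languages have this property [Huber et al., 2014].

**Lemma 5.** *If $\omega$ is rigid, there are a majority operation $m$ and a constant $C$ such that all $\omega$-submodular functions are $(m,C)$-stable.*

The graph of two-element sets in the proof is modelled on the one used by [Thapper and Živný, 2016]. A related link between finite-valued languages and near-unanimity operations appears in [Dalmau et al., 2018].

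*Proof.* Call $Y\subseteq D^N$ *invariant* if it is closed under every operation in the support of $\omega$. By (2), the minimizers of an $\omega$-submodular function over an invariant set form an invariant set. By adding functions of one variable, we obtain for each $x\in D^N$ an $\omega$-submodular $u_x$ whose unique minimizer is $x$.

An *edge* is an invariant set with two elements. For an edge $\{x,y\}$, inequality (2) applied to $u_x$ gives

$$\Pr_{\circ\sim\omega}[x\circ y=x]\ge\tfrac12.\tag{3}$$

*Step 1: the edges inside an invariant set $Y$ form a connected graph on $Y$.* We use induction on $|Y|$, and may assume $|Y|\ge3$. Let $x\ne y$ be points of $Y$.

We can arrange that no convex combination of $u_x$ and $u_y$ is constant on $Y$. Indeed, suppose that one is. Then on $Y$, every function in the span of $1$ and $u_x$ is constant or has $x$ or $y$ as its unique minimizer. For a third point $z\in Y$, the function $u_z$ is therefore outside this span. It suffices to replace $u_y$ by $u_y+\varepsilon u_z$ for a small $\varepsilon>0$.

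Let $Y_\lambda$ be the set of minimizers of $(1-\lambda)u_x+\lambda u_y$ over $Y$. It is a proper invariant subset of $Y$, so by induction it lies in one component of the graph. For each component, the set of $\lambda$ for which $Y_\lambda$ meets it is closed. These finitely many closed sets partition $[0,1]$, so only one is nonempty. Since $Y_0=\{x\}$ and $Y_1=\{y\}$, the two points are connected.

*Step 2: invariant sets have no holes.* Split the coordinates into three blocks. A *hole* of $R$ is a point $(y_1,y_2,y_3)\notin R$ such that $R$ contains points

$$(z_1,y_2,y_3),\qquad(y_1,z_2,y_3),\qquad(y_1,y_2,z_3).$$

Suppose that $R$ is an invariant set with such a hole, and that $|R|$ is as small as possible. The set

$$Y=\{w:(w,t_2,y_3)\in R\text{ and }(w,y_2,t_3)\in R\text{ for some }t_2,t_3\}$$

is invariant, by idempotence, and contains $z_1$ and $y_1$. On a path between them there is an edge $\{w,w'\}$ with $(w,y_2,y_3)\in R$ and $(w',y_2,y_3)\notin R$. The points of $R$ whose first block is $w$ or $w'$ form an invariant set with the hole $(w',y_2,y_3)$. By minimality, this set is all of $R$. So $\{y_1,z_1\}$ is an edge, and by symmetry so are $\{y_2,z_2\}$ and $\{y_3,z_3\}$.

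By (3), each of the three events $y_i\circ z_i=y_i$ has probability at least $\frac12$. Some operation in the support therefore satisfies two of them, say for $i=1,2$. Then

$$(z_1,y_2,y_3)\circ(y_1,z_2,y_3)=(y_1,y_2,y_3)$$

belongs to $R$, a contradiction.

*Step 3: construction of $m$.* View the two projections $\pi,\pi':D^2\to D$ as points of $D^{d^2}$. By Step 2, the invariant set generated by $(\pi',\pi,\pi)$, $(\pi,\pi',\pi)$ and $(\pi,\pi,\pi')$ contains $(\pi,\pi,\pi)$. An expression producing this point from the three generators defines a majority operation $m$.

Let $r$ be the depth of the expression, and let $\mu$ be the least positive probability in $\omega$. For each operation in the support, (2) gives $\tilde\varphi(x\circ y)\le\mu^{-1}\max\{\tilde\varphi(x),\tilde\varphi(y)\}$. So we can take $C=\mu^{-r}$. □

## 3 Analysis of the discrete Newton's algorithm

Write $F_j=f-\delta_ja$. A *run of length $T$* for a pair of functions $(f,a)$ consists of numbers $\delta_1>\dots>\delta_{T+1}$ and points $x^1,\dots,x^T$ such that

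$$F_j(x^j)=\min F_j<0\quad\text{and}\quad F_{j+1}(x^j)=0\qquad(1\le j\le T).$$

An execution of Algorithm 1 with $T+1$ iterations gives a run with $\delta_{T+1}=\delta^*$. Indeed, while $\delta_j>\delta^*$ the minimum is negative, so $a(x^j)>0$ and $\delta^*\le\delta_{j+1}<\delta_j$. Each $F_j$ is a convex combination of $F_1$ and $F_{T+1}$, and inherits submodularity or $\omega$-submodularity from them.

For any run, put $H_j=-F_j(x^j)$ and $g_j=a(x^j)$. Then

$$F_u(x^j)=g_j(\delta_{j+1}-\delta_u),\qquad H_j=g_j(\delta_j-\delta_{j+1}),\qquad g_j,H_j>0.\tag{4}$$

We start from Radzik's inequality [Radzik, 1998].

**Lemma 6.** *For $j<T$ we have $H_{j+1}/H_j+g_{j+1}/g_j\le1$. Hence $H_j$ and $g_j$ are decreasing, and $g_{j+1}H_{j+1}\le\frac14g_jH_j$.*

*Proof.* By (4), $-H_j\le F_j(x^{j+1})=-H_{j+1}-g_{j+1}H_j/g_j$. The last assertion follows from the AM–GM inequality. □

### 3.1 A general quadratic bound

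**Theorem 4.** *Let $m$ be a majority operation on $D$, and let $n\ge2$. A run on $D^n$ in which $F_1,\dots,F_T$ are $(m,C)$-stable has length*

$$T\le(4+3\log_2C)\,d^2\binom n2+4.$$

Let $L_j=\langle\{x^j,\dots,x^T\}\rangle$, and map each $x$ to the point $(f(x),a(x))$ of the plane. We compare two areas: that of a parallelogram enclosing the image of $L_j$, and that spanned by two consecutive iterates. As $j$ decreases, the second area grows geometrically. The ratio of the first to the second can increase only when new patterns appear.

Assume $T\ge3$. For $1\le j\le T-1$ define

$$A_j=\min_{j\le u<v\le T}\frac{\|F_u\|_{L_j}\|F_v\|_{L_j}}{\delta_u-\delta_v},\qquad\Delta_j=g_jH_{j+1},\qquad\Psi_j=\frac{A_j}{\Delta_j}.$$

Let $q_j$ be the number of patterns of $L_j$ that are not patterns of $L_{j+1}$.

**Lemma 7.** *We have $\Psi_{T-1}=1$ and $\Psi_j\ge\frac12$ for all $j$. For $j\le T-2$:*

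*(i) if $q_j=0$, then $\Psi_j\le(\Delta_{j+1}/\Delta_j)\Psi_{j+1}$;*

*(ii) if $q_j\ge1$, then $\Psi_j\le16\,C^{6q_j}\Psi_{j+1}$.*

*Proof.* A set of two points is $m$-closed, so $L_{T-1}=\{x^{T-1},x^T\}$. By (4),

$$A_{T-1}=\frac{H_{T-1}H_T}{\delta_{T-1}-\delta_T}=\Delta_{T-1}.$$

The bound $\Psi_j\ge\frac12$ follows from the identity

$$F_u(x^j)F_v(x^{j+1})-F_v(x^j)F_u(x^{j+1})=\Delta_j(\delta_u-\delta_v),$$

which also comes from (4). If $q_j=0$, then $L_j=L_{j+1}$ by Lemma 4. So $A_j\le A_{j+1}$, which is (i).

For (ii), write $\|\cdot\|$ for $\|\cdot\|_{L_{j+1}}$, and let $Y=L_{j+1}\cup\{x^j\}$. Put $p_i=(f(x^i),a(x^i))=g_i(\delta_{i+1},1)$. For $i<l$,

$$\det(p_i,p_l)=-g_iF_{i+1}(x^l)\in(0,\Delta_i],$$

and the value is $\Delta_i$ when $l=i+1$. Cramer's rule gives

$$\Delta_{j+1}\,p_j=\det(p_j,p_{j+2})\,p_{j+1}-\Delta_j\,p_{j+2}.$$

Since $F_u(x^i)$ is a linear function of $p_i$, and $\Delta_j\ge\Delta_{j+1}$, it follows that

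$$\|F_u\|_Y\le2\frac{\Delta_j}{\Delta_{j+1}}\|F_u\|\qquad\text{for every }u.\tag{5}$$

Take indices $u,v\ge j+1$ that attain $A_{j+1}$, in either order. The numbers $e_u=\delta_{j+1}-\delta_u$ and $e_v=\delta_{j+1}-\delta_v$ are nonnegative and distinct, and both norms $\|F_u\|,\|F_v\|$ are positive. Name the indices so that $e_v\|F_u\|\le e_u\|F_v\|$. Then $e_u>0$, so $u>j+1$. We have $(e_u-e_v)F_{j+1}=e_uF_v-e_vF_u$ and $F_{j+1}(x^j)=0$. Therefore

$$\|F_{j+1}\|_Y=\|F_{j+1}\|\le\frac{2e_u\|F_v\|}{|\delta_u-\delta_v|}.\tag{6}$$

For $j\le l\le T$, the set $Y$ contains a minimizer of $F_l$, so $\tilde F_l\le2\|F_l\|_Y$ on $Y$. Stability and Lemma 4 now give

$$\|F_l\|_{L_j}\le2C^{3q_j}\|F_l\|_Y.\tag{7}$$

Use the pair $(j+1,u)$ in the definition of $A_j$. By (7), (5) and (6),

$$A_j\le4C^{6q_j}\frac{\|F_{j+1}\|_Y\|F_u\|_Y}{e_u}\le16\,C^{6q_j}\frac{\Delta_j}{\Delta_{j+1}}A_{j+1}.\qquad\square$$

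*Proof (of Theorem 4).* Among the indices $1,\dots,T-2$, let $N_0$ have $q_j=0$ and let $N_1$ have $q_j\ge1$. Let $Q$ be the sum of their $q_j$. Then $N_1\le Q\le d^2\binom n2$.

The indices with $q_j=0$ form at most $N_1+1$ maximal intervals. For each such interval $[i,l]$, Lemmas 7(i) and 6 give

$$\frac{\Psi_i}{\Psi_{l+1}}\le\frac{\Delta_{l+1}}{\Delta_i}\le\frac{g_{l+1}H_{l+1}}{g_{i+1}H_{i+1}}\le4^{-(l-i)}.$$

Multiplying these bounds with those of Lemma 7(ii), we obtain

$$\tfrac12\le\Psi_1\le16^{N_1}\,C^{6Q}\,4^{-(N_0-N_1-1)}.$$

Thus $N_0\le3N_1+3Q\log_2C+\frac32$. The theorem follows since $T=N_0+N_1+2$. □

### 3.2 Proof of Theorem 2

For lattices and for $k$-submodular functions we can take $C=6$. Since $4+3\log_26<12$, Theorem 4 gives $T+1\le6d^2n^2$.

For a general $\omega$, we show by induction on $d$ that every run with $\omega$-submodular $F_1$ and $F_{T+1}$ has length $O(n^2)$. If $\omega$ is rigid, which includes the case $d=1$, this follows from Lemma 5 and Theorem 4.

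Otherwise, some label $\alpha$ is not the unique minimizer of any $\omega$-submodular function $u$ of one variable. Let $D'=D\setminus\{\alpha\}$. The vectors $(u(\beta)-u(\alpha))_{\beta\in D'}$ form a convex cone that misses the open positive orthant. By separation, there is a probability vector $\nu$ on $D'$ with $\sum_\beta\nu_\beta u(\beta)\le u(\alpha)$ for all such $u$.

Let $\psi_\beta$ replace every occurrence of $\alpha$ by $\beta$. If $\varphi$ is $\omega$-submodular, then so is $\beta\mapsto\varphi(\psi_\beta(x))$ for each $x$, by idempotence. Hence

$$\sum_{\beta\in D'}\nu_\beta\,\varphi(\psi_\beta(x))\le\varphi(x).\tag{8}$$

Let $\omega'$ be the distribution of the operation $(x,y)\mapsto\psi_\beta(x\circ y)$ on $D'$, where $\circ\sim\omega$ and $\beta\sim\nu$ are independent. It is an averaging rule. By (8), the restriction of $\varphi$ to $(D')^n$ is $\omega'$-submodular and has the same minimum as $\varphi$. The same holds for the function

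$$\hat\varphi\big((y^\beta)_{\beta\in D'}\big)=\sum_{\beta\in D'}\nu_\beta\,\varphi(y^\beta)$$

of $(d-1)n$ variables over $D'$. This formula defines $\hat\varphi$ for arbitrary $\varphi$, linearly in $\varphi$.

We now transfer the run. Let $\hat x^j=(\psi_\beta(x^j))_{\beta\in D'}$, and consider the affine function

$$\delta\mapsto(f-\delta a)(x^j)-(\hat f-\delta\hat a)(\hat x^j).$$

By (8) it is nonnegative on $[\delta_{T+1},\delta_1]$. It vanishes at $\delta_j$, because $x^j$ minimizes $F_j$. For $2\le j\le T$ the point $\delta_j$ is interior, so the function vanishes identically. Consequently $\hat x^2,\dots,\hat x^T$ is a run for $(\hat f,\hat a)$ with parameters $\delta_2,\dots,\delta_{T+1}$. The induction hypothesis for $\omega'$ gives $T-1=O(n^2)$. □

### 3.3 The upper bound of Theorem 1

Consider a run $S_1,\dots,S_T$ on $2^V$ with $F_1$ and $F_{T+1}$ submodular, and assume $n\ge2$. We first change the parameter. Put

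$$f'=F_{T+1},\qquad a'=-F_1,\qquad\delta'_j=\frac{\delta_j-\delta_{T+1}}{\delta_1-\delta_j}\quad(j\ge2).$$

The $\delta'_j$ are decreasing, and

$$f'-\delta'_ja'=\frac{\delta_1-\delta_{T+1}}{\delta_1-\delta_j}F_j.$$

So $S_2,\dots,S_T$ is a run for $(f',a')$. At the cost of one iteration, we may therefore assume that **$-a$ is submodular**, as well as every $F_j$.

From now on let $L_j=\mathcal R(\{S_j,\dots,S_T\})$. Call $j<T$ *idle* if $L_j=L_{j+1}$. By Lemma 1(i), at most $\binom{n+1}2$ indices $j<T$ are not idle. A *level* is a maximal interval of indices on which the height of $L_j$ is constant. There are at most $n+1$ levels. We will show that each has $O(\log n)$ idle indices, starting with a bound on the slopes.

**Lemma 8.** *If $[u,v]$ is a level and $u<v$, then $g_u\le3n^3g_{v-1}$.*

*Proof.* By (4), both $F_{v-1}$ and $F_v$ are nonpositive on the generators of $L_v$. By Lemma 1(ii) and $H_v\le H_{v-1}$, their values on $L_v$ lie in $[-H_{v-1},(n^2-1)H_{v-1}]$. Since $F_v-F_{v-1}=(H_{v-1}/g_{v-1})\,a$, we get $\|a\|_{L_v}\le n^2g_{v-1}$. Lemma 2, applied to $-a$ and $L_v\subseteq L_u$, gives $g_u=a(S_u)\le(2n+1)n^2g_{v-1}$. □

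Fix a level $[u,v]$ with $v\ge u+3$; shorter levels need no argument. Put $e_j=\delta_j-\delta_v$. Call $j\in[u,v-2]$ *slow* if $e_j<4e_{j+1}$.

**Lemma 9.** *The number $\sigma$ of slow indices in the level is $O(\log n)$.*

*Proof.* For $u\le j\le v-1$ let $\tau_j=H_j/e_j$. Since $S_j$ minimizes $F_j$, equation (4) gives

$$\tau_j=\max_{u\le l\le v-1}g_l\Big(1-\frac{e_{l+1}}{e_j}\Big).$$

Hence $\tau_j$ is nonincreasing. Also $\tau_u\le g_u$ and $\tau_{v-1}=g_{v-1}$. By Lemma 8, the nonincreasing sequence $\tau_jg_j^2$ falls by a total factor of at most $(3n^3)^3$.

If $j$ is slow and $\rho=g_{j+1}/g_j$, then Lemma 6 gives

$$\frac{\tau_{j+1}g_{j+1}^2}{\tau_jg_j^2}\le4(1-\rho)\rho^2\le\frac{16}{27}.$$

So $(27/16)^\sigma\le27n^9$. □

**Lemma 10.** *The level contains $O(\log n)$ idle indices.*

*Proof.* For $u\le j\le v-2$ define

$$w_j=F_v(S_j)=g_je_{j+1}>0,\qquad M_j=\max_{L_j}F_v+2H_v,\qquad r_j=\max\{2,M_j/w_j\}.$$

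We have $w_{v-2}\ge g_{v-1}e_{v-1}=H_{v-1}\ge H_v$. So $\tilde F_v\le2w_{v-2}$ on the generators of $L_{v-2}$, and Lemma 1(ii) gives $r_{v-2}\le2n^2+1$.

Let $u\le j\le v-3$. Lemma 1(iii) gives $M_j\le2M_{j+1}+w_j$. Moreover $w_j\ge w_{j+1}$, and $w_j\ge4w_{j+1}$ unless $j+1$ is slow. We obtain three estimates.

- In all cases, $r_j\le2r_{j+1}+1\le3r_{j+1}$.
- If $j+1$ is not slow, then $M_j/w_j\le\frac12r_{j+1}+1\le r_{j+1}$, so $r_j\le r_{j+1}$.
- If $j+1$ is not slow and $j$ is idle, then $M_{j+1}=M_j\ge w_j$. So $r_{j+1}\ge4M_j/w_j\ge4$, and $r_j\le\frac12r_{j+1}$.

Since $r_u\ge2$, the third case occurs at most $\log_2\big(3^\sigma(2n^2+1)\big)$ times. Every other idle index precedes a slow index or is among the last three of the level. Lemma 9 completes the proof. □

Summing over the levels gives $T\le\binom{n+1}2+O(n\log n)$, which is the upper bound of Theorem 1. □

## 4 Instances with long runs

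Let $\mathcal K$ be a convex cone of functions on $X$ that contains the constants. Call a subset of $X$ *exposed* if it is the set of minimizers of a member of $\mathcal K$. Both lower bounds use the following lemma. Its geometric weights follow the cut function example of [Goemans et al., 2017]. The additional function $p$ prevents the algorithm from skipping members of the chain.

**Lemma 11.** *Let $X_1\supseteq\dots\supseteq X_N$ be exposed sets, with $N\ge2$. Suppose that $\min_{X_i}p$ is strictly increasing in $i$ for some $p\in\mathcal K$. Then there is an instance with $f,-a\in\mathcal K$ and $\delta_1=1$ on which Algorithm 1 takes more than $N$ iterations, however ties are broken.*

*Proof.* Let $a=2-\theta\tilde p$, with $\theta>0$ so small that $1\le a\le2$. The numbers $\alpha_i=\max_{X_i}a$ decrease by at least some $\gamma\in(0,1]$ at each step. For $i<N$, choose $c_i\in\mathcal K$ that vanishes on $X_{i+1}$ and has values in $[1,B]$ elsewhere, with a common $B\ge1$. Set

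$$f=\sum_{i=1}^{N-1}\varepsilon^ic_i,\qquad0<\varepsilon<\frac{\gamma}{4B}.$$

Then $f\le2B\varepsilon^j$ on $X_j$, and $f\ge\varepsilon^j$ outside $X_{j+1}$. As $f$ vanishes on $X_N$, we have $\delta^*=0$.

We show by induction that $\delta_j\ge\varepsilon^{j-1}/2$ for $j\le N$. Suppose this holds for some $j<N$, and let $y$ maximize $a$ over $X_j$. For every $x\in X_{j+1}$,

$$F_j(y)\le2B\varepsilon^j-\delta_j\alpha_j<-\delta_j(\alpha_j-\gamma)\le F_j(x).$$

So $x^j\notin X_{j+1}$, and $\delta_{j+1}\ge\varepsilon^j/2$. In particular $\delta_N>\delta^*$. □

### 4.1 Cut functions

We prove the lower bound of Theorem 1. Let $n\ge9$ and $r=\lfloor\sqrt n\rfloor-1$. Choose disjoint blocks $B_1,\dots,B_r\subseteq V$ of size $r$, and $r$ further elements $z_1,\dots,z_r$, called *switches*. The other elements play no role. Define

$$p(S)=\sum_{l=1}^r\Big(|S\cap B_l|+\mathbf 1[z_l\in S]\,\big(n^2-(n+1)|S\cap B_l|\big)\Big).$$

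This is a quadratic polynomial in the indicator vector of $S$ with nonpositive quadratic coefficients, so it is submodular. A switch costs $n^2$. An element of $B_l$ costs $-n$ if $z_l\in S$, and $1$ otherwise.

**Construction.** Starting from $2^V$, impose constraints one at a time, in phases $l=1,\dots,r$. Phase $l$ begins by imposing $z_l\in S$. It then treats the elements $b\in B_l$ in turn:

1. For each $c\in B_{l+1}\cup\dots\cup B_r$, impose $b\in S\Rightarrow c\in S$.
2. Discard $b$ by imposing $b\notin S$.

The indicator of violating any one constraint is submodular and has degree at most two. So the successive feasible families are exposed for the cone $\mathcal K$ of submodular functions of degree at most two.

Every constraint raises the minimum of $p$. To see this, note that a switch not yet imposed belongs to no minimizer, since removing it saves at least $n^2-(n+1)r>0$. During phase $l$, the earlier blocks have been discarded, the remaining elements of $B_l$ cost $-n$ each, and the later blocks have fewer than $n$ elements, each of cost $1$. A minimizer therefore contains all remaining elements of $B_l$. From the later blocks it contains exactly the elements required by the current $b$. It follows that:

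- an implication raises the minimum by $1$;
- discarding $b$ raises it by $n-r(r-l)>0$;
- imposing a switch raises it by $n^2-nr>0$.

The number of implications is

$$\sum_{l=1}^rr^2(r-l)=\tfrac12r^3(r-1)=\tfrac12n^2-O(n^{3/2}).$$

Lemma 11 now completes the proof of Theorem 1. □

The resulting $f$ and $-a$ are submodular of degree at most two. They are therefore $s$–$t$ cut functions up to additive constants.

### 4.2 Classes without an averaging rule

We prove Theorem 3. We may assume $n\ge d^2$, and the hypothesis forces $d\ge2$. Exposed sets are now taken with respect to $\mathcal C$, and products of exposed sets are exposed.

If $Y$ is exposed, we may add to any member of $\mathcal C$ a large multiple of a nonnegative member with zero set $Y$. This has two consequences. The minimizers over $Y$ of a member of $\mathcal C$ form an exposed set. Also, $x\mapsto\min_{y\in Y}\varphi(x,y)$ belongs to $\mathcal C$ whenever $\varphi$ does.

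*Step 1: duality.* This step is the standard duality argument for fractional polymorphisms; see [Thapper and Živný, 2016]. By compactness, finitely many instances $(\varphi_l,x^l,y^l)$ of (2), with $\varphi_l\in\mathcal C$, already exclude every averaging rule. By the minimax theorem, there are weights $\lambda_l\ge0$ such that

$$\sum_l2\lambda_l\,\varphi_l(x^l\circ y^l)>\sum_l\lambda_l\big(\varphi_l(x^l)+\varphi_l(y^l)\big)\tag{9}$$

for every commutative idempotent operation $\circ$.

Let $I=\{(\alpha,\beta)\in D^2:\alpha\ne\beta\}$. Regard a point $t\in D^I$ as the table of an idempotent binary operation, and write $\bar t$ for its transpose. The function

$$h(t)=\sum_l\lambda_l\big(\varphi_l(t(x^l,y^l))+\varphi_l(t(y^l,x^l))\big)$$

belongs to $\mathcal C$ and satisfies $h(t)=h(\bar t)$. By (9), every commutative table has a larger value than the table of a projection. So no minimizer of $h$ is commutative.

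*Step 2: functions of both signs.* Let $R$ be minimal among the exposed subsets of $\arg\min h$ that are closed under transposition. For $\varphi\in\mathcal C$ on $D^I$, the minimizers of $\varphi(t)+\varphi(\bar t)$ over $R$ form another such set. Therefore

$$\varphi(t)+\varphi(\bar t)\text{ is constant on }R.\tag{10}$$

Call a function on a product of subsets of $R$ *available* if it is the restriction of a member of $\mathcal C$. By (10), the available functions on $R$ form a linear space $U$, which contains the constants.

Order $D$. For $t,t'\in R$, let $K(t,t')$ be the value of $h$ at the table that agrees with $t$ above the diagonal and with $t'$ below it. Then $K$ is available. By (10), $K(t,t')+K(\bar t,t')$ depends only on $t'$, and as a function of $t'$ it lies in $U$. Hence $-K$ is available too.

The tables formed from $(t,\bar t)$ and $(\bar t,t)$ are commutative, while $t$ and $\bar t$ minimize $h$. So

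$$K(t,t)+K(\bar t,\bar t)-K(t,\bar t)-K(\bar t,t)<0.\tag{11}$$

*Step 3: a product of two coordinates.* Let $e(t)$ be the vector of values at $t$ of a basis of $U$. All rows and columns of the matrix $K$ lie in $U$. Thus $K(t,t')=\Gamma(e(t),e(t'))$ for a bilinear form $\Gamma$.

The edge directions of a polytope span all differences of its points. By (11), the polytope $\operatorname{conv}e(R)$ therefore has two edges, possibly equal, whose directions $w,w'$ satisfy $\Gamma(w,w')\ne0$. Their preimages $E,E'\subseteq R$ are exposed. Choose $s,s'\in U$ that parametrize these two edges affinely by $[0,1]$. Then $s$ takes both values $0$ and $1$ on $E$, and so does $s'$ on $E'$.

On $E\times E'$, the function $K$ is a nonzero multiple of $s(t)s'(t')$ plus an affine function of $s(t)$ and $s'(t')$. Both $K$ and the affine part are available with either sign. So every real multiple of $s(t)s'(t')$ is available on $E\times E'$.

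*Step 4: an exponential chain.* Let $r=\lfloor n/d^2\rfloor$. For $\mathbf t\in E^r$ put $s(\mathbf t)=(s(t_1),\dots,s(t_r))$. For every affine $\ell:\mathbb R^r\to\mathbb R$, the function

$$\min_{t'\in E'}s'(t')\,\ell(s(\mathbf t))=\min\{0,\ell(s(\mathbf t))\}$$

is available on $E^r$.

List the points of $\{0,1\}^r$ as $z^1,\dots,z^N$, where $N=2^r$. On $[0,1]^r$, the function $\xi\mapsto\Lambda\|\xi-z^l\|_1-1$ is affine. As $E^r$ is finite, a large $\Lambda$ gives an available function $\chi_l$ that equals $-1$ when $s(\mathbf t)=z^l$ and $0$ otherwise.

The sets

$$X_i=\big\{\mathbf t\in E^r:s(\mathbf t)\in\{z^i,\dots,z^N\}\big\}$$

are exposed, since $X_i$ is the set of minimizers of $\sum_{l\ge i}\chi_l$ over $E^r$. The available function $\sum_l(N+1-l)\chi_l$ has minimum $-(N+1-i)$ on $X_i$. Lemma 11 now gives an instance with more than $2^r$ iterations. It has $r|I|\le n$ variables, and adding dummy variables proves Theorem 3. □

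## 5 Open Questions

Theorem 1 determines the leading term of the worst case for set functions. The second-order term lies between $-O(n^{3/2})$ and $O(n\log n)$, and we do not know its sign. In Theorem 2, the constant is $O(d^2)$ for lattices and $k$-submodular functions, but our general argument also depends on the probabilities in $\omega$. It would be interesting to know whether $O(d^2n^2)$ iterations suffice for every averaging rule.
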